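# Site Sizes and the Limits of Mediator Probability Weighting with a Post-Treatment Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratio of mediator probability weighting can adjust natural direct and indirect effects for a post-treatment covariate under a cross-world independence assumption. Hong (2010) suggested a multi-site randomized design to make that assumption credible. I determine how precisely such a design can estimate the effects. Site is the only pretreatment covariate, the outcome is bounded, and the post-treatment covariate has $k\ge2$ levels. Each of $M$ mediator values has conditional probability at least $\epsilon\le1/(2M)$ under treatment. Sites may otherwise differ arbitrarily, and their sample sizes are fixed in advance. With $m$ experimental units per site, the effects are only partially identified, and the widest identified range has order $\min\{1,k/(\epsilon m^2)\}$. Nonnegative weights chosen without the outcomes have worst-case bias of order at least $\min\{1,k/(\epsilon m)\}$. The main theorem gives the minimax root mean squared error for every list of site sizes, up to absolute constants. For fixed $k$ and $\epsilon$ and $N$ experimental units, the best design with equal sizes has error of order $(N\log N)^{-1/3}$. Making the size of the $j$th site proportional to $j^{-1/2}$ restores the rate $N^{-1/2}$. One control unit per site suffices for all these rates.

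**Key Words**: Causal inference; Experimental design; Mediation; Minimax lower bound; Multi-site trial; Partial identification; Post-treatment covariates.

## 1. Introduction

An experiment that establishes the effect of a program usually leaves open how the effect came about. Suppose that tutoring, offered at random to students in many schools, raises graduation rates. We may wish to know how much of the gain comes from moving students into algebra. Tutoring may also change attendance, which in turn affects both course placement and graduation. Such a post-treatment covariate generally prevents identification of the natural direct and indirect effects (Pearl, 2001; Robins & Greenland, 1992).

Hong (2010) showed that a ratio of mediator probabilities still identifies these effects under an additional assumption. The covariate under treatment must be independent of the mediator under control, given pretreatment covariates. To remove shared local causes of these two variables, she suggested randomizing within sites. For categorical data, she proposed computing the weights from cell proportions. The method needs no outcome model.

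These proposals work against each other when sites are small. Conditioning on site gives every site its own weights, and recruiting more sites does not fill the empty cells in any of them. How much of the resulting error could a better estimator remove, and how much could a better design remove?

I answer both questions, up to absolute constants, for categorical mediators and post-treatment covariates, bounded outcomes, and mediator probabilities bounded away from zero. Site is the only pretreatment covariate, and there is no model for how sites differ. With $m$ experimental units per site, signed weights reduce the worst-case bias from order $1/m$ to order $1/m^2$, and no method goes further. I then find the minimax error for any site sizes fixed in advance. The formula shows that one binary post-treatment covariate makes equal site sizes inefficient by a power of the total sample size. A design with a few large sites and many small ones attains the usual square-root rate.

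Section 2 sets out the problem, and Section 3 discusses the cell-proportion estimator and earlier research. Section 4 states the results and gives a simple procedure for unequal sites. Section 5 discusses their scope. The appendices contain the proofs.

## 2. Natural Direct and Indirect Effects in a Multi-Site Trial

### 2·1 Notation

Let $X$ denote a student's site, and let $A=1$ indicate assignment to tutoring. Under assignment $a$, the student would have attendance level $L_a\in\{1,\dots,k\}$ and course placement $Z_a\in\{1,\dots,M\}$, where $M\ge2$. The outcome under assignment $a$ and placement $z$ is $Y_{az}\in[0,1]$. Write $\psi=E(Y_{1Z_0})$, with the expectation taken over sites and over students within sites. The natural direct effect is $\psi-E(Y_{0Z_0})$, and the natural indirect effect is $E(Y_{1Z_1})-\psi$.

Within a site, define
$$g_l=pr(L_1=l\mid X),\qquad q^{(0)}(z)=pr(Z_0=z\mid X),\qquad q^{(1)}(z\mid l)=pr(Z_1=z\mid X,L_1=l).$$
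An experimental unit falls in cell $(l,z)$ with probability $p_{lz}=g_lq^{(1)}(z\mid l)$. Let $\mu_{lz}$ be the mean outcome in that cell. All these quantities depend on the site.

### 2·2 Assumptions

Assumption 1 (Randomization within sites). Given $X$, treatment is independent of all potential variables.

Assumption 2 (No remaining mediator-outcome confounding). $Y_{1z}\amalg Z_1\mid X,L_1$ and $Y_{1z}\amalg Z_0\mid X,L_1$.

Assumption 3 (Cross-world independence within sites). $Z_0\amalg L_1\mid X$.

Assumption 4 (Strict positivity). In every site, $q^{(1)}(z\mid l)\ge\epsilon$ for all $l$ and $z$, where $0<\epsilon\le1/(2M)$ is given.

Theorem 2 of Hong (2010) identifies $\psi$ as the mean outcome of the experimental units weighted by $q^{(0)}(Z)/q^{(1)}(Z\mid L)$. Equivalently,
$$\psi=E\Big\{\sum_{l,z}g_l\,q^{(0)}(z)\,\mu_{lz}\Big\}.\tag{1}$$
By Assumption 4, the true weights never exceed $1/\epsilon$, and $g_l\le p_{lz}/\epsilon$.

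A *population* is any distribution of sites satisfying Assumptions 1–4. Unless stated otherwise, $k\ge2$. I write
$$K=k/\epsilon,$$
so that $K\ge4k\ge8$. The letters $c$ and $C$ denote positive absolute constants that may change between appearances. The symbol $\asymp$ means equality up to such constants.

### 2·3 Designs and Their Precision

A *design* is a list of positive integers $m_1\ge\dots\ge m_J$, fixed before sampling. We draw $J$ sites independently from the population. In site $j$ we draw units independently, assigning $m_j$ to the experimental condition and a fixed positive number to the control condition. We observe $(A,L,Z,Y)$ and know which units share a site. Site labels carry no further information.

Two quantities describe what the data can reveal. The *identification width* $\Delta(m)$ is the supremum of $|\psi(P)-\psi(P')|$ over pairs of populations that give the same distribution to the data from a site with $m$ experimental units. No number of such sites can distinguish these populations. The *minimax error* of a design is
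$$R=\inf_{\hat\psi}\ \sup_P\ \big[E_P\{\hat\psi-\psi(P)\}^2\big]^{1/2},$$
where the infimum covers all estimators.

## 3. Existing Approaches

### 3·1 Weighting by Cell Proportions: the Standard Approach

In a site with $m$ experimental units, substituting observed proportions into the weight gives the estimate $\sum\hat g_l\hat q^{(0)}(z)\bar Y_{lz}$, with the sum taken over occupied cells. Conditioning on the cell memberships shows that its bias in that site is
$$-\sum_{l,z}q^{(0)}(z)\,\mu_{lz}\,(g_l-p_{lz})(1-p_{lz})^{m-1}.\tag{2}$$
Since $p(1-p)^{m-1}\le1/m$, the absolute bias is at most $\min(1,K/m)$.

Without a post-treatment covariate, $k=1$ and the absolute bias is at most $(1-\epsilon)^m$. For fixed $\epsilon$, dividing $N$ experimental units into sites of size about $\epsilon^{-1}\log N$ then gives error $O\{(\log N/N)^{1/2}\}$. This argument fails when $k\ge2$. A level of $L$ may be common in some sites and rare in others, and Assumption 4 places no restriction on its prevalence.

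### 3·2 Alternative Methods and Related Results

Qin and Hong (2017) developed mediator weighting for multi-site trials using parametric multilevel models for the mediator. Linden (2026) reviews current weighting methods. Formula (1) also identifies an interventional mean (VanderWeele, Vansteelandt, & Robins, 2014). Díaz et al. (2021) constructed efficient estimators of that mean. Their theory requires consistent estimation of nuisance functions, which sites of bounded size do not permit here.

Partial identification with small groups is familiar from panel data (Chernozhukov et al., 2013). Lee and Weidner (2021) used polynomials in the propensity score to bound treatment effects by pooling a few observations. Polynomial approximation and moment matching are standard tools for nonsmooth functionals (Lepski, Nemirovski, & Spokoiny, 1999; Wu & Yang, 2019), and Ma et al. (2022) applied them to policy evaluation.

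Two lines of work come closest to my results for equal sites. For an average treatment effect with $d$ covariate categories and $n$ observations, Zeng et al. (2024) bounded the bias of standard estimators by order $d/n$ and proved a minimax lower bound of order $d/(n\log n)$. The logarithmic term in Corollary 1(a) is the analogue of that bound. Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) estimated a population of binomial probabilities from equally many trials per member. They found a similar transition between limits set by the number of members and limits set by the number of trials.

The use of a few large samples to correct many small ones comes from multilevel simulation (Giles, 2008; Rhee & Glynn, 2015). A cube-root rate for equal inner sample sizes is known for the standard nested simulation estimator (Gordy & Juneja, 2010). Pooling observations of unequal resolution also appears in heteroscedastic deconvolution (Delaigle & Meister, 2008).

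I draw on all these ideas. To my knowledge, neither the order of the identification width for (1) nor its minimax error under arbitrary site sizes has been derived. The lower bounds apply to every estimator and every list of sizes, so they allow the designs themselves to be compared.

## 4. The Best Attainable Precision

### 4·1 Sites of Bounded Size

Call $\sum_{j,i}\hat W_{ji}Y_{ji}$, summed over experimental units, a *weighting estimator* if the weights are computed without the outcomes of those units. The weights may use all other data from all sites.

THEOREM 1. Under Assumptions 1–4, with $k\ge2$:

(a) For every $m\ge1$,
$$c\min(1,K/m^2)\le\Delta(m)\le\min(1,K/m^2).$$
If every site has $m$ experimental units, a weighting estimator with signed weights has absolute bias at most $\min(1,K/m^2)$ in every population.

(b) If every site has at most $m$ experimental units, each weighting estimator with nonnegative weights has absolute bias at least $c\min(1,K/m)$ in some population.

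Appendix 1 contains the proof.

By (2), cell proportions already achieve the best order of bias among nonnegative weights. Dropping incomplete cells, normalizing, or smoothing the weights across sites cannot improve that order. For uniformly small bias, nonnegative weights need $m$ to be large relative to $K$. Signed weights need $m$ to be large relative to $\sqrt K$.

### 4·2 Sites of Arbitrary Sizes

Signed weights can have a large variance, so the bias in Theorem 1(a) may be unattainable as an error rate. The next theorem accounts for bias and variance together. Define
$$H_s=\max_{s\le j\le J}\ m_j\min\{m_j,\ \log(ekj/s)\}\quad(1\le s\le J),\qquad H_{J+1}=0,$$
and interpret $K/0$ as infinity.

THEOREM 2. Under Assumptions 1–4, with $k\ge2$, every design satisfies
$$R\asymp\rho,\qquad\text{where}\quad\rho=\max_{1\le s\le J+1}\ \frac1{\sqrt s}\min\Big(1,\frac K{H_s}\Big).\tag{3}$$
A weighting estimator with signed weights attains the upper bound using one control unit per site. The lower bound holds for any numbers of control units, even if the control distribution in every site is known.

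Appendix 2 contains the proof.

To interpret (3), set aside the $s-1$ largest sites. The remaining sites say little about cells whose probabilities are below about $1/H_s$. Those cells can contribute about $\min(1,K/H_s)$ to $\psi$, and their average contribution must be learned from roughly $s$ sites.

Theorems 1(a) and 2 give the same orders for each natural effect. The populations used in their lower bounds agree on $E(Y_{0Z_0})$ and $E(Y_{1Z_1})$. For the upper bounds, both means have unbiased estimators with standard error at most $J^{-1/2}\le\sqrt2\rho$.

COROLLARY 1. Under the conditions of Theorem 2:

(a) With $J$ sites of common size $m$,
$$R\asymp\frac1{\sqrt J}+\min\Big\{1,\ \frac K{m^2}+\frac K{m\log(kJ)}\Big\}.$$

(b) If $N\ge K^2$, the smallest $R$ among equal-size designs with at most $N$ experimental units has order $\{K/(N\log N)\}^{1/3}$.

(c) The smallest $R$ among all designs with at most $N$ experimental units has order $\min[1,\{K/(N\log k)\}^{1/2}]$. Sizes proportional to $j^{-1/2}$, rounded upward, attain this order.

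Appendix 3 contains the proof.

Some large sites are indispensable. Taking $s=1$ in (3) shows that, for fixed $k$ and $\epsilon$, error $O(N^{-1/2})$ requires a site whose size is at least of order $\sqrt N/\log N$.

### 4·3 Analytic Procedure

For fixed $k$ and $\epsilon$, a simple estimator with nonnegative weights attains the square-root rate. It adapts the inverse tail-probability weighting of Rhee and Glynn (2015).

Let $n_j=\lceil\sqrt{J/j}\rceil$. In site $j$, enroll one control unit and $2n_j$ experimental units. Let $J(t)$ be the number of sites with $n_j\ge t$. In each site, order the experimental units at random and proceed as follows.

1. Record the mediator value $z$ of the control unit.
2. Use the first $n_j$ experimental units to compute the proportions $\hat g_l$.
3. For each $l$, find the first of the remaining $n_j$ units that falls in cell $(l,z)$, if there is one. If it occupies position $t$ among them, give it weight $\hat g_l/J(t)$.

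All other units receive weight zero. Let $\hat\psi$ be the weighted sum of outcomes over all sites. A match found late in a large site stands in for the matches that smaller sites had no opportunity to find.

THEOREM 3. This design uses at most $6J$ experimental units. Under Assumptions 1–4, $E(\hat\psi-\psi)^2\le7K^2/J$.

Appendix 3 contains the proof.

## 5. Conclusion

Conditioning on site can make Hong's identification assumptions more credible, but it also ties the attainable precision to the site sizes. I have determined that dependence up to absolute constants when sites may differ without restriction. Signed weights improve the order of bias attainable with small sites. Under a fixed total sample size, however, even the best analysis of an equal-size trial has only a slightly better than cube-root rate. Unequal sizes restore the square-root rate while the average site size stays bounded.

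The results have three limits. First, sizes must be chosen independently of site characteristics, and large samples must be available where the design calls for them. Naturally occurring differences in enrollment need not meet this condition. Second, the lower bounds let site confound the mediator-outcome relationship. They need not hold if the mediator probabilities are common to all sites or follow a parametric model. Third, the upper bounds do not cover additional pretreatment covariates measured on individuals. I have also not optimized the constants, so the results do not determine the best design at a particular sample size.

## Appendix 1
## Proof of Theorem 1

**Upper bound in (a).** For $p=\sin^2\theta$ and an integer $d\ge1$, define the normalized Fejér kernel
$$F_d(p)=\frac{\sin^2(d\theta)}{d^2\sin^2\theta}=\frac1{d^2}\sum_{a,b=0}^{d-1}\cos\{2(a-b)\theta\}.$$
This is a polynomial of degree $d-1$ in $p$. The two expressions and the inequality $|\sin n\theta|\le|n\sin\theta|$ give
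$$0\le F_d(p)\le\min\{1,1/(d^2p)\},\qquad 1-F_d(p)\le d^2p/3.\tag{4}$$
For $m\ge2$, the polynomial $\{1-F_m(p)\}/p$ has degree $m-2$. It therefore has an unbiased estimator at $p=p_{lz}$ based on $m-2$ experimental units. One further unit estimates $g_l$, another estimates $p_{lz}\mu_{lz}$, and a control unit estimates $q^{(0)}(z)$. Multiplying these estimates, summing over cells, and averaging over sites gives a weighting estimator with mean
$$\psi-E\sum_{l,z}g_lq^{(0)}(z)\mu_{lz}F_m(p_{lz}).$$
By (4) and $g_l\le p_{lz}/\epsilon$, the subtracted term lies between $0$ and $\min(1,K/m^2)$. This bounds both the bias and $\Delta(m)$. For $m=1$, use the estimator zero.

**A family of sites.** Put $\beta=1/\epsilon-2\ge1/(2\epsilon)$, and fix $\eta>0$. Describe a site by pairs $(\xi_l,y_l)$ for $l<k$, where $\xi_l\ge1$ and $y_l\in\{0,1\}$. Set
$$x_l=\eta(2\xi_l+\beta),\qquad v_l=\prod_{i<l}(1-x_i).$$
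The choices below will ensure $x_l\le1/2$. Define, for $l<k$,
$$p_{l1}=v_l\eta\xi_l,\qquad p_{lz}=\frac{v_l\eta(\xi_l+\beta)}{M-1}\quad(z>1),$$
and let $p_{kz}=v_k/M$. These probabilities sum to one. For $l<k$, we have $q^{(1)}(1\mid l)=\xi_l/(2\xi_l+\beta)\in[\epsilon,1/2]$, so Assumption 4 holds.

Let $Y_{1z}=y_{L_1}$ when $z=1$ and $L_1<k$, and let $Y_{1z}=0$ otherwise. Make $L_0$ and $Y_{0z}$ constant. Draw $Z_0$ independently of everything else, with $q^{(0)}(1)=1/2$ and equal probabilities for the other values. With randomized treatment, Assumptions 1–3 hold. The control distribution is known, so control units carry no information.

If the pairs $(\xi_l,y_l)$ are independent and identically distributed, (1) becomes
$$\psi=\tfrac12E(x_1y_1)\sum_{l<k}(1-Ex_1)^{l-1}.\tag{5}$$
The sum is at least $k/4$ whenever $kEx_1\le1/2$.

LEMMA 1. For each integer $D\ge\sqrt K$, there are populations $P_+$ and $P_-$ in this family with $\psi(P_+)-\psi(P_-)\ge cK/D^2$. Let $t(m)$ be the total variation distance between their data distributions for one site with $m$ experimental units. Then

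(i) $t(m)=0$ if $m\le D$;

(ii) $t(m)\le4ke^{-3\lambda}$ if $\lambda\ge1$ and $64m\lambda\le D^2$.

*Proof.* I use squares with extra small nodes, a device found in Špalek (2008). On $\{2,3\}\cup\{1,4,\dots,D^2\}$, let
$$\nu_\xi=\prod_{\xi'\ne\xi}\frac{\xi'}{\xi'-\xi},\qquad\|\nu\|=\sum_\xi|\nu_\xi|.$$
Lagrange interpolation gives
$$\sum_\xi\nu_\xi Q(\xi)=Q(0)\quad\text{for every polynomial }Q\text{ of degree at most }D.\tag{6}$$
Direct calculation shows that
$$|\nu_{j^2}|=\frac{2(D!)^2}{(D-j)!(D+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$
Both $|\nu_2|$ and $|\nu_3|$ are at most $3\prod_{i\ge2}(1-3/i^2)^{-1}<\infty$. Hence $1\le\|\nu\|\le\sum_\xi\xi|\nu_\xi|\le\kappa$ for an absolute constant $\kappa$.

Take $\eta=1/(6\kappa D^2)$. In both populations, draw the $\xi_l$ independently with probabilities $|\nu_\xi|/\|\nu\|$. Under $P_\pm$, let $y_l=1$ exactly when $\pm\nu_{\xi_l}>0$. Because $D^2\ge K$, we have $x_l\le1/2$ and $kEx_1\le1/2$. By (6), the two values of $E(x_1y_1)$ differ by $\eta\beta/\|\nu\|$. Equation (5) then gives a difference in $\psi$ of at least $K/(96\kappa^2D^2)$.

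To bound $t(m)$, pass from $P_+$ to $P_-$ by changing the distribution of one pair at a time. Fix $l$, all other pairs, and an event in the site's data. Let $\phi(\xi)$ be the probability of the event when $(\xi_l,y_l)=(\xi,1)$, minus its probability when $(\xi_l,y_l)=(\xi,0)$. The change in probability at this step is
$$\sum_\xi\nu_\xi\phi(\xi)/\|\nu\|.\tag{7}$$
For fixed $y_l$, the distribution of one experimental unit is affine in $\xi$ and is a probability distribution throughout $0\le\xi\le D^2$. It is therefore a mixture of its two endpoint distributions. With $u=\xi/D^2$, it follows that
$$\phi(\xi)=\sum_{i=0}^m b_i\binom mi u^i(1-u)^{m-i},\qquad|b_i|\le1.$$
Also $\phi(0)=0$, because cell $(l,1)$ then has probability zero. If $m\le D$, (6) makes (7) vanish. This proves (i).

For (ii), put $\Phi(\theta)=\phi\{D^2\sin^2(\theta/2)\}$. For complex $\theta$, we have $|\sin^2(\theta/2)|+|\cos^2(\theta/2)|=\cosh(\operatorname{Im}\theta)$. Thus $|\Phi(\theta)|\le\exp\{m(\operatorname{Im}\theta)^2/2\}$. Cauchy's estimate on circles of radius $\sqrt{r/m}$ gives $|\Phi^{(r)}|\le(erm)^{r/2}$ on the real line.

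Favard's inequality states that an $r$ times continuously differentiable, $2\pi$-periodic function $f$ is uniformly within $(\pi/2)D^{-r}\|f^{(r)}\|_\infty$ of a trigonometric polynomial of degree at most $D$ (DeVore & Lorentz, 1993, Chapter 7). Since $\Phi$ is even, its approximant can be taken even. That approximant is an algebraic polynomial $Q$ of degree at most $D$ in $\xi$.

Choose $r=\lceil6\lambda\rceil\le7\lambda$. Then $erm/D^2\le1/e$, and $|\phi-Q|\le2e^{-3\lambda}$ on $[0,D^2]$. In particular, $|Q(0)|\le2e^{-3\lambda}$. By (6), the absolute value of (7) is at most $4e^{-3\lambda}$. Summing over $l$ proves (ii). □

**Lower bound in (a).** Apply Lemma 1(i) with $D=\max(m,\lceil\sqrt K\rceil)$.

**Part (b).** Use the same family with $\eta=1/\{32\max(m,K)\}$ and the $\xi_l$ independent and uniform on $\{1,2\}$. Then $kx_l\le1/2$. For $a=1,2$, define $P_a$ by setting $y_l=1$ exactly when $\xi_l=a$. Equation (5) gives
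$$\psi(P_1)\ge K\eta/16,\qquad\psi(P_2)=(1+2\epsilon)\psi(P_1)\le\tfrac32\psi(P_1).$$

Let $S_{jl}$ be the total weight on cell $(l,1)$ of site $j$. It is nonnegative, and it is zero when that cell is empty. Changing $\xi_l$ from 1 to 2 in site $j$ doubles the probability of this cell. It multiplies every other cell probability by at least $1-4\eta$. Consequently, each configuration of the non-outcome data in which the cell is occupied has its probability multiplied by at least $2(1-4\eta)^m\ge7/4$. Hence
$$E(S_{jl}\mid\xi_{jl}=2)\ge\tfrac74E(S_{jl}\mid\xi_{jl}=1).$$
The joint distribution of the weights and the $\xi_{jl}$ is the same in both populations. Summing over $j$ and $l$ therefore gives $E_{P_2}\hat\psi\ge\frac74E_{P_1}\hat\psi$. If both absolute biases are at most $b$, then $\frac32\psi(P_1)+b\ge\frac74\{\psi(P_1)-b\}$. Thus $b\ge\psi(P_1)/11\ge c\min(1,K/m)$. □

## Appendix 2
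## Proof of Theorem 2

**Lower bound.** Fix $s\le J+1$, and apply Lemma 1 with $D=\lceil8\sqrt{\max(H_s,K)}\rceil$. For $s\le j\le J$, put $\lambda_j=\log(ekj/s)$. The definition of $H_s$ implies that either $m_j\le D$ or $64m_j\lambda_j\le D^2$. In both cases $t(m_j)\le(s/j)^2$. Hence
$$\sum_{j=1}^Jt(m_j)\le s+\sum_{j>s}(s/j)^2\le2s.$$

Let $\delta=1/(4\sqrt s)$, and form the populations $G_\pm=\frac{1\pm\delta}2P_++\frac{1\mp\delta}2P_-$. Their values of $\psi$ differ by at least $cs^{-1/2}\min(1,K/H_s)$.

Write the data densities for site $j$ under $P_\pm$ as $f\pm f'$, so that $|f'|\le f$ and $\int|f'|=t(m_j)$. Under $G_\pm$ the densities are $f\pm\delta f'$, and
$$\int\big(\sqrt{f+\delta f'}-\sqrt{f-\delta f'}\big)^2\le2\delta^2\int\frac{f'^2}f\le2\delta^2t(m_j).$$
Squared Hellinger distance is subadditive over independent sites, so for the full data it is at most $4\delta^2s=1/4$. The total variation distance is then at most $1/2$. By the two-point testing bound, every estimator has mean absolute error at least one quarter of the difference in $\psi$ under one of the two populations. Maximizing over $s$ gives $R\ge c\rho$.

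**Two lemmas for the upper bound.** The first bounds the cost of estimating a polynomial. Vinayak et al. (2019) obtained a related uniform bound. Here I also need the bound to decay with $p$.

LEMMA 2. Let $d\ge1$, and let $w$ be a real polynomial of degree at most $2d\le n$ with $|w(p)|\le(1+d^2p)^{-3}$ on $[0,1]$. From $n$ independent Bernoulli($p$) variables, $w(p)$ has an unbiased estimator satisfying
$$E\hat w^2\le e^{Cd^2/n}(1+d^2p)^{-6}.$$

*Proof.* Let $\hat w$ be the unique symmetric unbiased estimator based on the variables $I_1,\dots,I_n$. The cases $p=0,1$ are immediate. For $0<p<1$, Taylor's formula and uniqueness give
$$\hat w=\sum_r\frac{w^{(r)}(p)}{r!}\binom nr^{-1}\sum_{|S|=r}\prod_{i\in S}(I_i-p).$$
By orthogonality, $E\hat w^2=\sum_ra_r^2/\binom nr$, where $a_r=\{p(1-p)\}^{r/2}w^{(r)}(p)/r!$.

Bernstein's ellipse inequality states that a polynomial of degree at most $D$, bounded by one on $[0,1]$, is bounded by $e^{Dy}$ on the set $|\zeta|+|1-\zeta|\le\cosh y$ (DeVore & Lorentz, 1993, Chapter 4). For $r\ge1$, take $y=r/d$ and consider the circle $|\zeta-p|=y\sqrt{p(1-p)}$. On this circle,
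$$|\zeta|+|1-\zeta|\le\frac{|\zeta|^2+p^2}{2p}+\frac{|1-\zeta|^2+(1-p)^2}{2(1-p)}=1+\frac{y^2}2\le\cosh y.$$
Apply the inequality to $w(\zeta)$ and to $(1+d^2\zeta)^3w(\zeta)$, both of degree at most $5d$. This gives $|w(\zeta)|\le e^{5r}\max(1,|1+d^2\zeta|)^{-3}$.

On the same circle, $|1+d^2\zeta|\ge1+d^2p-rd\sqrt p\ge(1+d^2p-r^2)/2$. Therefore $1+d^2p\le3r^2\max(1,|1+d^2\zeta|)$. Cauchy's estimate now yields
$$|a_r|\le27r^6e^{5r}(d/r)^r(1+d^2p)^{-3}\le(Cd/r)^r(1+d^2p)^{-3}.$$
The result follows from $\binom nr\ge(n/r)^r$ and $r^r\ge r!$. □

The second lemma controls dependence between levels of $L$. It is a variance analogue of an inequality of Carlen, Lieb, and Loss (2004). Beigi and Gohari (2015) use the same kind of tensorization.

LEMMA 3. Consider independent units from one site. Suppose that $T_l$ is square integrable and depends on each unit only through $1(L=l)$ and $(Z,Y)1(L=l)$. Then
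$$\operatorname{var}\Big(\sum_lT_l\Big)\le2\sum_l\operatorname{var}(T_l).$$

*Proof.* In the space of centered, square-integrable functions of one unit, let $\Pi_l$ project onto the functions that are constant on $\{L\ne l\}$. The claim is trivial if some $g_l=1$. Otherwise, the Cauchy–Schwarz inequality gives, for centered $f$,
$$\|\Pi_lf\|^2=E\{f^21(L=l)\}+\frac{[E\{f1(L=l)\}]^2}{1-g_l}\le E\{f^21(L=l)\}+g_lEf^2.$$
Thus $\sum_l\Pi_l\le2I$. For every $r\ge1$, it follows that $\sum_l\Pi_l^{\otimes r}\le\sum_l\Pi_l\otimes I\le2I$.

Let $f_l$ be the Hoeffding component of $T_l$ for a given set of $r\ge1$ units. It lies in the range of $\Pi_l^{\otimes r}$. With $f=\sum_lf_l$,
$$\|f\|^2=\sum_l\langle\Pi_l^{\otimes r}f,f_l\rangle\le\sqrt2\,\|f\|\Big(\sum_l\|f_l\|^2\Big)^{1/2}.$$
So $\|f\|^2\le2\sum_l\|f_l\|^2$. Sum over all nonempty sets of units. □

**Choosing the sites for each correction.** Since $\rho\ge(J+1)^{-1/2}$, definition (3) implies, for positive integers $s$,
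$$\rho\sqrt s<1\quad\Longrightarrow\quad s\le J\ \text{ and }\ H_s\ge K/(\rho\sqrt s).\tag{8}$$
Put $\tau=B\rho$, where $B=\max(162,2C_1)$ and $C_1$ is the absolute constant in (11) below. That constant does not depend on $B$. If $\tau>1$, the estimator zero suffices, so assume $\tau\le1$.

Let $h$ range over $4,16,\dots,\bar h$, where $\bar h$ is the largest power of 4 not exceeding $K/\tau$. With $d=\sqrt h$, define
$$w_h(p)=\{F_{d/2}(p)^2-F_d(p)^2\}/p.$$
This polynomial has degree below $2d$. By (4), $|pw_h(p)|\le\min\{hp,16/(hp)^2\}$. Since $F_1=1$, we obtain
$$|w_h(p)|\le Ch(1+hp)^{-3},\qquad\sum_hpw_h(p)=1-F_{\sqrt{\bar h}}(p)^2.\tag{9}$$

Put $h^*=\max(h,K)$ and $s_h=\lceil\{K/(\tau h^*)\}^2\rceil$. As $K/(\tau h^*)\ge1$, we have $\rho\sqrt{s_h}\le2K/(Bh^*)<1$. By (8), $H_{s_h}\ge Bh^*/2$. There is consequently an index $j_h\ge s_h$ such that every site $j\le j_h$ satisfies
$$m_j\ge9\sqrt h,\qquad\exp(C_1h^*/m_j)\le ekj_h/s_h.\tag{10}$$

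**The estimator.** In each site used, let $z$ be the mediator value of the first control unit. Form three disjoint groups of $n=\lfloor m_j/3\rfloor$ experimental units. Use sample means from the first two groups to estimate $g_l$ and $p_{lz}\mu_{lz}$. Use the third group and Lemma 2 to estimate $w_h(p_{lz})$. This is possible for $j\le j_h$, because (10) gives $n\ge m_j/4\ge2\sqrt h$. Let $U_{jhl}$ be the product of the three estimates, and define
$$\hat\psi=\sum_{j,l}T_{jl},\qquad T_{jl}=\sum_{h:\,j_h\ge j}U_{jhl}/j_h.$$
This is a weighting estimator. By (4) and (9), its absolute bias is at most $K/\bar h\le4\tau$.

**The variance.** Sites are independent, so the variance is at most $\sum_jE(\sum_lT_{jl})^2$. The site characteristics and $z$ have the same joint distribution for every $j$. It therefore suffices to bound this sum with each term conditioned on one common value of those variables. All expectations below are conditional in this sense. Write $g=g_l$ and $p=p_{lz}$, and recall that $\epsilon g\le p$.

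First consider the conditional means. We have $|EU_{jhl}|\le gp|w_h(p)|$ and $j_h^{-1/2}\le\tau h^*/K$. Also $gh^*/K\le g+hp/k$. Minkowski's inequality and (9) give
$$\Big\{\sum_j\Big(\sum_lET_{jl}\Big)^2\Big\}^{1/2}\le\sum_{l,h}\frac{gp|w_h(p)|}{\sqrt{j_h}}\le C\tau\sum_l\Big(g_l+\frac1k\Big)\sum_h\frac{hp}{(1+hp)^2}\le C\tau.$$
The last step uses the geometric spacing of $h$.

Next consider the second moments. The first two factors of $U_{jhl}$ have second moments at most $g^2+g/n$ and $p^2+p/n$. Replacing $1/n$ by $1/h$ in both costs a factor of at most $(1+h/n)^2\le e^{2h/n}$. Lemma 2, (9), and $n\ge m_j/4$ therefore give
$$EU_{jhl}^2\le C\Big(g^2+\frac gh\Big)\frac{hp}{(1+hp)^5}\exp(C_1h/m_j).\tag{11}$$

If $h\ge K$, then (10) gives $\exp(C_1h/m_j)/j_h\le ek/s_h\le e\tau^2\epsilon^2h^2/k$. In this case we use $(g^2+g/h)\epsilon^2h^2\le(1+hp)^2$.

If $h<K$, then (10) and $j_h\ge s_h\ge\tau^{-2}$ give
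$$\exp(C_1h/m_j)/j_h\le(ek)^{h/K}/s_h\le\tau^2(1+e\epsilon h).$$
The last step uses $x^a\le1+ax$ for $0\le a\le1$. In this case we use $(g^2+g/h)(1+e\epsilon h)\le5g(1+hp)$.

In both cases, for all $j\le j_h$,
$$\frac{EU_{jhl}^2}{j_h}\le C\tau^2\Big(g_l+\frac1k\Big)\frac{hp}{(1+hp)^3}.$$
A second application of Minkowski's inequality yields
$$\Big(\sum_jET_{jl}^2\Big)^{1/2}\le C\tau\Big(g_l+\frac1k\Big)^{1/2}\sum_h\frac{(hp)^{1/2}}{(1+hp)^{3/2}}\le C\tau\Big(g_l+\frac1k\Big)^{1/2}.$$
Finally, Lemma 3 gives
$$\sum_jE\Big(\sum_lT_{jl}\Big)^2\le\sum_j\Big(\sum_lET_{jl}\Big)^2+2\sum_{j,l}ET_{jl}^2\le C\tau^2.$$
Together with the bias bound, this proves $R\le C\rho$. □

## Appendix 3
## Proofs of Corollary 1 and Theorem 3

**Corollary 1(a).** For $s\le J$, we have $H_s=m\min\{m,\log(ekJ/s)\}$. Since
$$\log(ekJ)\le(1+\log s)\log(ekJ/s)\le2\sqrt s\log(ekJ/s),$$
it follows that $\sqrt sH_s\ge H_1/2$. The terms $s=1$ and $s=J+1$ thus determine (3) up to a constant.

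**Corollary 1(b).** If $mJ\le N$, then $kJ\le N^2$. Part (a) gives
$$R\ge c\big[\sqrt{m/N}+\min\{1,K/(m\log N)\}\big]\ge c\{K/(N\log N)\}^{1/3}.$$
For the upper bound, take $m=\lceil N^{1/3}(K/\log N)^{2/3}\rceil$ and $J=\lfloor N/m\rfloor$. Because $N\ge K^2\ge64$, both $m$ and $\log(kJ)$ are at least $c\log N$. Substitution in part (a) gives the stated order.

**Corollary 1(c).** For the lower bound, we may assume $\rho<1/2$. Let $s=\lfloor1/(4\rho^2)\rfloor\ge1/(8\rho^2)$. By (8), some $j\ge s$ has $m_j\log(ekj/s)\ge K$. Since $\log(ekx)\le x\log(ek)$ for $x\ge1$,
$$N\ge jm_j\ge\frac{sK}{\log(ek)}\ge\frac K{8\rho^2\log(ek)}.$$

For the upper bound, put $b=K/\log(ek)$. Because $K\ge4k\ge\log^2(ek)$, we have $b\ge\log(ek)$. The claim is trivial if $N<4b$. Otherwise take $J=\lfloor N/(4b)\rfloor$ and $m_j=\lceil b\sqrt{J/j}\rceil$. Then $\sum_jm_j\le4bJ\le N$. For $s\le J$, we have $H_s\ge m_s\log(ek)\ge K\sqrt{J/s}$. Thus $\rho\le J^{-1/2}\le(8b/N)^{1/2}$. □

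**Theorem 3.** The sample size bound follows from $\sum_jn_j\le J+\sqrt J\sum_jj^{-1/2}\le3J$.

Condition on the site characteristics and $z$ as in Appendix 2, and omit levels with $g_l=0$. Write $g=g_l$ and $p=p_{lz}$. The first match occurs at position $t$ with probability $p(1-p)^{t-1}$, and exactly $J(t)$ sites reach that position. Summed over sites, the contribution of level $l$ therefore has mean $g\mu_{lz}\{1-(1-p)^{n_1}\}$. Hence the absolute bias is at most $K/n_1\le K/\sqrt J$.

For $t\le n_1$, we have $J(t)\ge\max(1,\lfloor J/t^2\rfloor)\ge J/(2t^2)$. Let $V_{jl}$ be the contribution of level $l$ in site $j$. Then
$$\sum_jEV_{jl}^2\le\sum_{t\le n_1}\Big(g^2+\frac gt\Big)\frac{p(1-p)^{t-1}}{J(t)}\le\frac2J\Big(\frac{2g^2}{p^2}+\frac gp\Big)\le\frac6{\epsilon^2J}.$$
Average over the conditioning variables. Independence of sites and the Cauchy–Schwarz inequality over $l$ give $\operatorname{var}(\hat\psi)\le6K^2/J$. Adding the squared bias gives the result. □
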